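# The Exact Price of Coarse-Grained Smoothness in RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Gottesman et al. proposed replacing Lipschitz continuity of the optimal Q-function by a slope bound $L_\alpha$ that applies only at distances of at least $\alpha$, or by a reachability assumption on the dynamics. We determine the best regret these assumptions allow. Suppose rewards are Lipschitz, transitions expand distances by a factor of at most $\Lambda>1$, and the state–action space has dimension $D$. For long horizons, the minimax regret over $n$ steps is
$$(1+o(1))\,\alpha L_\alpha\, D\ln\Lambda\cdot\frac{n}{\ln n}.$$
Under $k$-step reachability the same formula holds with $k$ in place of $\alpha L_\alpha$. For deterministic systems with smoothness bounds at many length-scales, we show that the minimax regret is of order $n\inf_\alpha \alpha L_\alpha/\ln(1+\alpha n^{1/D})$.

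## 1 Introduction

Guarantees for reinforcement learning (RL) in continuous spaces often require the optimal Q-function to be Lipschitz. Gottesman et al. (2021) observed that this fails in simple control tasks. They suggested ignoring variation below a length-scale $\alpha$, and justified this by assuming that the agent can move between nearby states in a few steps. They showed that the resulting bounds can help early in learning, but did not determine what regret is achievable. Since $Q^*$ may vary by $\alpha L_\alpha$ over arbitrarily short distances, one might expect a permanent loss of that size per step. On the other hand, reachability lets an agent repair its mistakes, so one might hope for the polynomial rates of Lipschitz RL.

We show that neither happens when the underlying model is Lipschitz. The regret per step tends to zero uniformly in the horizon, but only like $1/\ln n$, and we find the leading constant. The lower bound holds even for deterministic systems with known rewards. Its order is unchanged when every state can be reached from every other in one step. We then treat arbitrary collections of length-scales, which identifies the best $\alpha$ for each sample size and the point at which coarse-graining stops helping.

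## 2 Background and Notation

The state and action spaces are $\mathcal S=[-1,1]^d$ and $\mathcal A=[-1,1]^m$, with $m\ge d\ge2$. We write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$ and $D=d+m$. All norms are sup-norms. An MDP has a reward $r:\mathcal X\to[0,1]$, a transition kernel $P$, a discount $\gamma\in(0,1)$ and an initial state $s_1$. Its optimal value functions are $V^*$ and $Q^*$. We write $PW(x)$ for the mean of $W$ at the next state, $\mathrm{sp}(W)=\sup W-\inf W$, $y_+=\max(y,0)$, and $[y]_a^b$ for $y$ clipped to $[a,b]$.

The learner follows one trajectory. We use the regret of Liu and Su (2020),
$$\mathrm{Reg}_n=\mathbb E\sum_{t=1}^n\big[(1-\gamma)V^*(s_t)-r_t\big],$$
which is the discounted counterpart of average-reward regret. For a class of MDPs, $\mathfrak R_{n,\gamma}$ is the infimum over learners of the worst-case regret. Learners may be randomized and know $n$, $\gamma$ and the class.

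### 2.1 Smoothness and Reachability

**Assumption A (Lipschitz model).** For constants $\Lambda>1$ and $K\ge7$,
$$|r(x)-r(x')|\le K\|x-x'\|,\qquad \mathcal W\big(P(\cdot|x),P(\cdot|x')\big)\le\Lambda\|s-s'\|+K\|a-a'\|,$$
where $\mathcal W$ is the 1-Wasserstein distance.

This makes $Q^*$ continuous, but allows it to rise by a constant over a distance exponentially small in the horizon $1/(1-\gamma)$. We combine it with either of the conditions of Gottesman et al.

**Assumption B (coarse-grained smoothness).** For given $\alpha\in(0,1]$ and $L_\alpha>0$, we have $|Q^*(x)-Q^*(x')|\le L_\alpha\|x-x'\|$ whenever $\|x-x'\|\ge\alpha$.

**Assumption C (reachability).** For given $d_{\min}>0$ and integer $k\ge1$, whenever $\|s-s'\|\le d_{\min}$, some policy reaches $s'$ from $s$ within $k$ steps with probability one and can then stay there.

Assumption C is the zero-failure case of their Assumption 1. Some condition like A is needed. If the next state is constant and the reward is $\min(1,\alpha L_\alpha)$ at one unknown action and zero elsewhere, then B holds and the minimax regret is linear.

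## 3 Related Work

Ni et al. (2019) obtain polynomial rates for deterministic episodic systems in which both the dynamics and $Q^*$ are Lipschitz. Touati et al. (2020) allow $Q^*$ to be Lipschitz up to an additive error, without assuming Lipschitz dynamics, and their regret then has a linear term. Gottesman et al. (2021, Proposition 3) show that $L_\alpha$ tightens the indices of the latter algorithm during its first $2/(3\alpha)$ episodes. We know of no earlier minimax rate under Assumption A together with B or C.

The closest lower bound is that of Maran et al. (2024, Appendix B.6). They use expanding dynamics to magnify small differences, and conclude that regret bounds for episodic Lipschitz MDPs must be exponential in the horizon. We use the same mechanism. Our instances must also be time-homogeneous and controllable, have a $Q^*$ of prescribed smoothness, and lose nothing in the leading constant. Our upper bound shows that B or C removes the dependence on the horizon.

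Existing long-horizon results for continuous spaces typically assume continuity in total variation (Ortner and Ryabko, 2012), ergodicity (Kar and Singh, 2024), or contraction or minorization conditions (Zhou et al., 2024). We assume none of these.

Our upper bounds borrow several tools. Lookahead of depth $T$ is known to divide the effect of value errors by $T$ (Efroni et al., 2020). Forming a subsolution as a maximum of iterates is standard for monotone maps (Gaubert and Gunawardena, 2004). We batch updates as in Delayed Q-learning (Strehl et al., 2006), and run the learner with a shortened horizon as in Wei et al. (2020).

## 4 Motivating Example: A Hidden Current

The following informal picture explains the rate. A swimmer has position $p\in[-1,1]$. There is no current at $p\le0$, while at $p>0$ the current multiplies $p$ by $\Lambda$ at each step. At $p=1$ the swimmer can collect a prize $J$ and return to the left half. A ferry goes anywhere in one step for a fare of $J$. If the ferry is the only way into the current, no profit is possible.

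Now suppose that in one state–action region of width about $n^{-1/D}$, the swimmer is nudged to $p\approx n^{-1/D}$ for free. A learner is unlikely to find this region in $n$ steps. An agent who knows it rides the current for
$$T_n=\frac{\ln n}{D\ln\Lambda}$$
steps and collects the prize, earning $J/T_n$ per step. Because of the ferry, the values of any two states still differ by at most about $J$. Coarse-grained smoothness therefore cannot reveal the hidden region.

## 5 Constraints on the Geometry of Value Functions

Assumptions B and C enter the upper bounds only through the following consequence.

**Lemma 1.** *Under Assumption B or C, all states satisfy*
$$|V^*(s)-V^*(s')|\le J+\ell\|s-s'\|,\tag{1}$$
*with $(J,\ell)=(\alpha L_\alpha,L_\alpha)$ or $(J,\ell)=(k,k/d_{\min})$, respectively.*

A function satisfying (1) can be far from every function of moderate Lipschitz constant. However, an optimistic learner does not have to stay above $Q^*$. It is enough to stay above a *subsolution* of the Bellman equation that promises nearly the same reward per step. Define
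$$G_\gamma(T)=\frac{1-\gamma}{\gamma^{-T}-1}.$$
For integers $T\ge1$ we have $G_\gamma(T)=1/\sum_{j=1}^T\gamma^{-j}\le1/T$.

**Lemma 2.** *Assume A and (1). Let $T\ge1$ be an integer, $H>1$ and $\gamma_0=\min(\gamma,1-1/H)$. There is a function $W:\mathcal S\to[0,H]$ such that $\underline Q=r+\gamma_0PW$ has these properties:*

*(a) $\underline Q\le H$, and $\underline Q$ is $C_0(1+\ell)\Lambda^T$-Lipschitz, where $C_0\ge1$ depends only on $\Lambda$ and $K$;*

*(b) $W(s)\le\max_a\underline Q(s,a)$ for all $s$;*

*(c) $(1-\gamma)V^*\le(1-\gamma_0)W+JG_\gamma(T)+2(J+\ell)/H$.*

Both proofs are in Appendix A. Lemma 2 says that multiplying the Lipschitz constant by $\Lambda^T$ divides the cost of coarse-graining by $T$.

## 6 Minimax Regret

### 6.1 A Single Length-Scale

**Theorem 1.** *Consider the class of MDPs satisfying A and B, with $J=\alpha L_\alpha$, or the class satisfying A and C, with $J=k$. Fix the parameters of the class, with $K\ge J+7$, and let $n\to\infty$.*

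*(i) Uniformly in $\gamma$,*
$$\mathfrak R_{n,\gamma}\le\Big(1+O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big)\,JD\ln\Lambda\cdot\frac n{\ln n}.$$

*(ii) If $\gamma=\gamma_n$ and $(1-\gamma)\ln n$ is bounded, then $\mathfrak R_{n,\gamma}=(1+o(1))\,Jn\,G_\gamma(T_n)$. In particular, if $(1-\gamma)\ln n\to0$, then*
$$\mathfrak R_{n,\gamma}=(1+o(1))\,JD\ln\Lambda\cdot\frac n{\ln n}.$$

*The upper bounds are attained by a learner that knows only $n$, $\gamma$ and the dimensions. The lower bounds hold for deterministic MDPs with a known reward function.*

The condition $(1-\gamma)\ln n\to0$ says that $n$ is subexponential in the horizon. In this range, transition noise does not even change the leading constant.

The upper bound (Appendix B) applies Lemma 2 with $T\approx T_n$. The lower bound (Appendix C) refines the example of Section 4 by paying both the prize and the fare in installments. With small installments, the entire range of $Q^*$ barely exceeds the prize.

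### 6.2 Arbitrary Collections of Length-Scales

Gottesman et al. (Section 7.2.1) suggest combining several pairs $(\alpha,L_\alpha)$. Let a bound $L_\alpha\in[1,\infty]$ be given for every $\alpha\in(0,1]$, where $\infty$ means no constraint, and suppose $L_1\le K$. Put
$$g_n=\inf_{0<\alpha\le1}\frac{\alpha L_\alpha}{\ln(1+\alpha n^{1/D})}.$$

**Theorem 2.** *Consider the deterministic MDPs that satisfy A and satisfy B at every scale. There are constants $c,C,n_0>0$, depending only on $D,\Lambda,K$, such that for $n\ge n_0$ and $(1-\gamma)\ln n\le1$,*
$$c\,n\,g_n\le\mathfrak R_{n,\gamma}\le C\,n\,g_n.$$
*The upper bound holds for every $\gamma$. The lower bound holds with a known reward function and with every state reachable from every other in one step.*

The proof is in Appendices D and E. In the hard instances, $Q^*$ varies by at most $g_n\ln(1+tn^{1/D})$ over distance $t$, so it meets all the constraints at once.

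## 7 Implications for RL

**Reachability as a substitute for smoothness.** By Theorem 1, guaranteeing regret $\varepsilon$ per step for all horizons takes $\Lambda^{(1+o(1))Dk/\varepsilon}$ steps under Assumption C. Reachability can thus replace Lipschitz continuity of $Q^*$, but at a cost exponential in $1/\varepsilon$.

**Choosing a replacement for $L$.** Gottesman et al. (Section 7.2.2) also run the algorithm of Ni et al. with a finite replacement $\hat L$ for the Lipschitz constant, although the resulting bounds on $Q^*$ can be violated. Our learners are of this kind. In the deterministic case with $L_\alpha\ge1$, the choice $\hat L=2C_0L_\alpha\Lambda^T$ gives
$$\mathrm{Reg}_n/n\le\alpha L_\alpha/T+C\hat Ln^{-1/D}\tag{2}$$
for every integer $T\ge1$. The heuristic is therefore minimax optimal, provided that $\hat L$ grows suitably with $n$. A single well-chosen scale suffices, so combining scales improves worst-case regret by at most a constant factor.

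**How long coarse-graining helps.** Suppose $Q^*$ is $L$-Lipschitz and also satisfies B at one scale, with $1\le L_\alpha\le\min(K,L/2)$. Since $\xi/\ln(1+\xi)$ increases from $1$, Theorem 2 applies with
$$g_n=\min\Big\{Ln^{-1/D},\ \frac{\alpha L_\alpha}{\ln(1+\alpha n^{1/D})}\Big\}.$$
The second term is the smaller one until $n$ is of order $\big(\frac{L}{\alpha L_\alpha}\ln\frac L{L_\alpha}\big)^D$. This is a minimax counterpart of their Proposition 3. After that point, knowing $L_\alpha$ gains at most a constant factor.

## 8 Conclusion

With a Lipschitz model, coarse-grained smoothness leaves no permanent error, but the remaining error decays only logarithmically, with a constant we have determined. Several cases are not covered. Assumption A excludes discontinuous goal rewards, Assumption C excludes failed attempts to reach a state, and Theorem 2 concerns deterministic systems. We have also not considered computational cost.

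# Appendix

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Under B, let $a$ be optimal at $s$ and choose $a'$ with $\|a-a'\|=\alpha$. The points $(s,a)$ and $(s',a')$ are at distance $\max(\alpha,\|s-s'\|)$, so
$$V^*(s)\le Q^*(s',a')+L_\alpha\max(\alpha,\|s-s'\|)\le V^*(s')+\alpha L_\alpha+L_\alpha\|s-s'\|.$$
Under C, if $\|s-s'\|\le d_{\min}$ then $V^*(s)\ge\gamma^kV^*(s')\ge V^*(s')-k$, because $0\le V^*\le1/(1-\gamma)$. For general states, divide the segment between them into $\lceil\|s-s'\|/d_{\min}\rceil$ equal pieces. ∎

*Proof of Lemma 2.* Let $\mathcal BU=\max_a(r+\gamma PU)$ be the Bellman operator. Put $\mu=J\gamma^T/(1-\gamma^T)$, so that $\gamma^T(J+\mu)=\mu$. The function
$$U(s)=\inf_{s'}\{V^*(s')+\ell\|s-s'\|\}-\mu$$
is $\ell$-Lipschitz, and (1) gives $V^*-J-\mu\le U\le V^*-\mu$. Hence
$$\mathcal B^TU\ge V^*-\gamma^T(J+\mu)=V^*-\mu\ge U.$$
Let $Z=\max_{0\le t\le T}\mathcal B^tU$. By monotonicity, $\mathcal BZ\ge\max_{1\le t\le T}\mathcal B^tU=Z$. Also $V^*-\mu\le Z\le V^*-\gamma^T\mu$, so $\mathrm{sp}(Z)\le\mathrm{sp}(V^*)+J\le2(J+\ell)$.

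We now change the discount. From $Z\le\mathcal BZ$ we get
$$Z\le\max_a(r+\gamma_0PZ)+(\gamma-\gamma_0)\max Z.$$
Thus $Z_0=Z-\frac{\gamma-\gamma_0}{1-\gamma_0}\max Z$ satisfies $Z_0\le\max_a(r+\gamma_0PZ_0)$. The zero function satisfies the same inequality, and therefore so does $W=\max(Z_0,0)$. This proves (b). Taking suprema in (b) shows that $W$, and hence $\underline Q$, is at most $1/(1-\gamma_0)\le H$.

By Assumption A, $\mathcal B$ maps $l$-Lipschitz functions to $(K+\Lambda l)$-Lipschitz functions. So $W$ is Lipschitz with constant $l_T=\Lambda^T(\ell+K/(\Lambda-1))$, and $\underline Q$ with constant $K+(\Lambda+K)l_T$. This proves (a). Finally,
$$(1-\gamma_0)W\ge(1-\gamma)Z-(\gamma-\gamma_0)(\max Z-Z)\ge(1-\gamma)(V^*-\mu)-\mathrm{sp}(Z)/H.$$
Since $(1-\gamma)\mu=JG_\gamma(T)$, this proves (c). ∎

## B Proof of Theorem 1: Upper Bound

**The learner.** Let $n$ be large, put $\lambda=\ln n$, and set
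$$H=\lambda^2,\quad b=\lceil\lambda^9\rceil,\quad M=\lfloor(n/\lambda^{13})^{1/D}\rfloor,\quad\hat L=M/\lambda^2,\quad\zeta=H\sqrt{2\lambda/b}.$$
Let $\gamma_0=\min(\gamma,1-1/H)$. Partition $\mathcal X$ into $M^D$ cells of side $2/M$, and group the visits to each cell into consecutive batches of size $b$.

Start from $Q_1\equiv H$ and write $V_t=\max_aQ_t(\cdot,a)$. At time $t$, play a maximizer of $Q_t(s_t,\cdot)$ and record $y_t=r_t+\gamma_0V_t(s_{t+1})$. If this visit completes a batch $I$, set
$$Q_{t+1}(x)=\min\Big\{Q_t(x),\ \zeta+\frac1b\sum_{i\in I}\big(y_i+\hat L\|x-x_i\|\big)\Big\}\quad\text{for all }x.$$
Otherwise set $Q_{t+1}=Q_t$. Every $Q_t$ is continuous with values in $[0,H]$.

**Optimism.** Let $T$ be the largest integer with $C_0(1+\ell)\Lambda^T\le\hat L$. Then $T=T_n-O(\ln\ln n)$. Take $W$ and $\underline Q$ from Lemma 2.

Fix a cell and a batch number. The terms $\gamma_0(W(s_{i+1})-PW(x_i))$ of that batch, padded with zeros if the batch is never completed, are martingale differences with conditional range at most $H$. By the Azuma–Hoeffding inequality, their average is below $-\zeta$ with probability at most $e^{-2b\zeta^2/H^2}=n^{-4}$. There are at most $n^2$ choices of cell and batch number. So with probability at least $1-n^{-2}$, every such average is at least $-\zeta$.

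On this event $Q_t\ge\underline Q$ for all $t$, by induction. The case $t=1$ is Lemma 2(a). If the claim holds up to time $t$, then $V_i\ge W$ for $i\le t$ by Lemma 2(b). The second term in the update is then at least
$$\frac1b\sum_{i\in I}\big(\underline Q(x_i)+\hat L\|x-x_i\|\big)\ge\underline Q(x).$$

**Regret.** At most $M^Db$ visits belong to first batches. At any other visit, $Q_t(x_t)$ is at most $\zeta+2\hat L/M$ plus the mean of the $y_i$ over the preceding batch of its cell. Since $y_i\ge0$,
$$\sum_tV_t(s_t)\le M^DbH+n(\zeta+2\hat L/M)+\sum_t\big(r_t+\gamma_0V_t(s_{t+1})\big).$$
There are at most $n/b$ updates, so $\sum_tV_t(s_{t+1})\le\sum_tV_t(s_t)+H+nH/b$. Therefore
$$\sum_t\big[(1-\gamma_0)V_t(s_t)-r_t\big]\le M^DbH+H+n\big(\zeta+2\hat L/M+H/b\big)=O(n/\lambda^2).$$
On the good event, combine this with $V_t\ge W$ and Lemma 2(c). The bad event contributes at most $1/n$. Thus, uniformly in $\gamma$,
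$$\mathrm{Reg}_n\le Jn\,G_\gamma(T)+O(n/\ln^2n).$$

Part (i) follows from $G_\gamma(T)\le1/T$. For part (ii), note that $(e^y-1)/y$ is uniformly continuous and at least $1$ on bounded subsets of $(0,\infty)$. Hence, when $(1-\gamma)\ln n$ is bounded,
$$G_\gamma(T_n)=\Theta(1/\ln n),\qquad G_\gamma(T)/G_\gamma(T_n)\to1\ \text{ whenever }T/T_n\to1.\tag{3}$$
This gives the upper bound in (ii). ∎

## C Proof of Theorem 1: Lower Bound

Both lower bounds use the following lemma.

**Lemma 3.** *Let $f_0$ be a deterministic transition map, $r$ a reward and $\rho$ a constant. Suppose a function $h\ge0$ satisfies $h(s_1)=0$ and*
$$r(s,a)-\rho+h(f_0(s,a))\le h(s)\quad\text{for all }(s,a).$$
*Let $f_1,\dots,f_N$ differ from $f_0$ on pairwise disjoint sets. Suppose the optimal value of each MDP $(f_i,r)$ satisfies $(1-\gamma)V_i^*\ge\rho+g$ and $\mathrm{sp}(V_i^*)\le S$, where $g\ge0$. Then every learner has $\mathrm{Reg}_n\ge(1-n/N)\,ng-S$ on one of these MDPs.*

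*Proof.* Fix the learner's random seed and run it on $f_0$. Telescoping $h$ shows that it earns at most $n\rho$. The trajectory meets at most $n$ of the disjoint sets. For every other index $i$, the trajectory under $f_i$ is the same, so its regret is at least $ng$. For the remaining indices, summing $r_t\le V_i^*(s_t)-\gamma V_i^*(s_{t+1})$ shows that the regret is at least $-S$. Average over $i$ and the seed. ∎

**The base system.** Fix integers $k\ge1$ and $q\ge2$. Rescale the first two state coordinates affinely to $p\in[-k,1]$ and $z\in[0,k]$. Norms always refer to the original coordinates. Call the first two action coordinates $u$ and $v$. For $3\le j\le d$, coordinate $j$ of the next state equals coordinate $j$ of the action. Primes denote next-state coordinates. Define
$$z'=[z+v]_0^k,\qquad E=p_+\min\{1/q,(z-z')_+\}-[1+p]_0^1\,(z'-z)_+,$$
$$F(p)=\min(\Lambda p_+,1),\qquad\mathrm{lo}(p)=\max\{-k,\min(p,-1)-1\}.$$
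Let $\mathrm{hi}(p)=\max\{F(p),1-k-p\}$ if $k\ge2$, and $\mathrm{hi}(p)=1$ if $k=1$. One can view $z$ as cargo that is loaded for free at $p=-1$ and sold slowly at $p=1$.

Define $p'$ and a payoff $R$ by linear interpolation in $u$ between these columns:

| $u$ | $-1$ | $-2/3$ | $-1/3$ | $0$ | $1/3$ | $2/3$ | $1$ |
|---|---|---|---|---|---|---|---|
| $p'$ | $\mathrm{hi}(p)$ | $\mathrm{lo}(p)$ | $-1$ | $-1$ | $0$ | $F(p)$ | $F(p)$ |
| $R$ | $-1$ | $-1$ | $-1$ | $E$ | $E$ | $E$ | $E$ |

This defines $f_0$. Note that $-1\le E\le1/q$. For a parameter $\theta\in(0,1]$, put $\rho=\theta/(1+1/q)$ and $r=\rho(1+R)\in[0,\theta]$. The initial state has $p=0$.

**The base system allows no profit.** Let $\phi(p)=\lceil(-1-p)_+\rceil$. Put $h(s)=z$ if $p>0$, and $h(s)=\phi(p)$ otherwise. We check that $R+h(s')\le h(s)$, so that $\rho h$ meets the hypothesis of Lemma 3.

If $u\ge-1/3$, then $R\le E$ and $p'\in[-1,F(p)]$.

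- For $p\le0$, we have $E\le0$ and $h(s')=0$.
- For $p>0$, we have $E\le z-z'$ and $h(s')\le z'$.

If $u\le-1/3$, then $R=-1$ and $p'\in[\mathrm{lo}(p),\mathrm{hi}(p)]$.

- For $p'\le0$, we have $h(s')\le\phi(\mathrm{lo}(p))\le\phi(p)+1\le h(s)+1$.
- For $p'>0$ and $p>0$, we have $h(s')=z'\le z+1$.
- For $p'>0$ and $p\le0$, the inequality $\mathrm{hi}(p)>0$ forces $h(s)=k-1$, while $h(s')\le k$.

**The perturbations.** The box
$$\{-1\le p\le0,\quad k-1/q\le z\le k,\quad u\ge2/3,\quad-1/q\le v\le0\}\subset\mathcal X$$
contains a $D$-dimensional cube whose side depends only on $k$ and $q$. Split this cube into $N=\lceil(qn)^{1/D}\rceil^D$ equal cubes, with centers $x^i=(s^i,a^i)$ and half-side $\epsilon=\Theta(n^{-1/D})$. Obtain $f_i$ from $f_0$ by adding the bump $(\epsilon-\|x-x^i\|)_+$ to $p'$.

For $u\ge2/3$, the new $p'$ is the maximum of $F(p)$ and the bump. For other $u$ it is a convex combination of $\Lambda$-Lipschitz functions of $p$. Hence $f_i$ is $\Lambda$-Lipschitz in the state. It is $6$-Lipschitz in the action, since the columns are $1/3$ apart and a state coordinate has range $2$.

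The function $E$ is $1$-Lipschitz in each of $p,z,v$, hence $(k+\frac32)$-Lipschitz on $\mathcal X$. Interpolation adds at most $3(1+1/q)\le\frac92$. So $r$ is $\theta(k+6)$-Lipschitz.

**Reachability.** Actions with $u\le-1/3$ are unaffected by the bump and attain every $p'\in[\mathrm{lo}(p),\mathrm{hi}(p)]$. After $k-1$ steps of $p'=\mathrm{lo}(p)$, this interval is $[-k,1]$. Meanwhile $z$ can move by up to $1$ per step. Thus every state reaches every other in $k$ steps. The agent can also stay at any state, since $\mathrm{lo}(p)\le p\le\mathrm{hi}(p)$. The argument of Lemma 1, with rewards in $[0,\theta]$, now gives
$$\mathrm{sp}(V_i^*)\le k\theta,\qquad\mathrm{sp}(Q_i^*)\le(k+1)\theta.\tag{4}$$

**A profitable cycle.** From any state of $(f_i,r)$, proceed as follows.

1. Play $u=v=0$ to reach $p=-1$. Keeping $u=0$, spend $k$ steps moving $z$ to its value in $s^i$.
2. With $u\in[0,1/3]$ and $v=0$, move to $s^i$. Then play $a^i$, which gives $p=\epsilon$ and $z\ge k-2/q$.
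3. Play $u=1$, $v=0$ for $\lceil\log_\Lambda(1/\epsilon)\rceil$ steps, reaching $p=1$.
4. Play $u=1$, $v=-1/q$ for $kq$ steps.

The payoff $R$ is zero in stages 1–3. In stage 4 it is nonnegative and totals at least $k-2/q$. The cycle has a fixed length $\tau=T_n+O(1)$. Repeating it gives
$$(1-\gamma)V_i^*\ge\rho+\rho(k-2/q)(1-\gamma)\sum_{j\ge1}\gamma^{j\tau}=\rho+\rho(k-2/q)\,G_\gamma(\tau).$$
By Lemma 3, (3) and (4), any class containing these MDPs satisfies
$$\liminf_{n\to\infty}\frac{\mathfrak R_{n,\gamma}}{n\,G_\gamma(T_n)}\ge\theta\Big(k-\frac2q\Big)\frac{q-1}{q+1}.$$
The right side tends to $\theta k$ as $q\to\infty$.

**The two classes.** For Assumption C, take $\theta=1$. The instances belong to the class and $\theta k=J$.

For Assumption B, take $\theta=J/(k+1)$, with $k$ large enough that $\theta\le1$. Then $\theta(k+6)\le J+5\le K$, so A holds. By (4), $\mathrm{sp}(Q_i^*)\le\alpha L_\alpha$, so B holds. Finally, $\theta k\to J$ as $k\to\infty$. ∎

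## D Proof of Theorem 2: Upper Bound

In this appendix and the next, $c$ and $C$ denote positive constants depending only on $D,\Lambda,K$.

Fix $\alpha$ with $L_\alpha<\infty$ and an integer $T\ge1$. Put $H=n^{1/D}$, $\gamma_0=\min(\gamma,1-1/H)$ and $\hat L=2C_0L_\alpha\Lambda^T$. We use a discounted form of the algorithm of Ni et al. It acts greedily with respect to the fixed point $Q_t$ of the monotone contraction
$$(\mathcal F_tQ)(x)=\min\Big\{H,\ \min_{i<t}\big[r_i+\gamma_0\sup_aQ(s_{i+1},a)+\hat L\|x-x_i\|\big]\Big\}.$$
Each $Q_t$ is $\hat L$-Lipschitz, and $Q_{t+1}\le Q_t$. Since transitions are deterministic, Lemma 2(a,b) gives $\underline Q\le\mathcal F_t\underline Q$. Hence $Q_t\ge\underline Q$, and $V_t=\max_aQ_t(\cdot,a)$ satisfies $V_t\ge W\ge0$.

For $t\ge2$, let $\nu_t=\min_{i<t}\|x_t-x_i\|$. Using the nearest earlier point in the definition of $\mathcal F_t$, together with Assumption A, gives
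$$V_t(s_t)\le r_t+\gamma_0V_t(s_{t+1})+C\hat L\nu_t.$$
The points with $\nu_t>y$ are pairwise more than $y$ apart, so there are at most $(4/y)^D$ of them. Therefore
$$\sum_{t\ge2}\nu_t\le\int_0^\infty\min\{n,(4/y)^D\}\,dy\le8n/H.$$

Next, choose a grid of at most $(2H)^d$ states such that every state is within $1/H$ of the grid. Each $V_t-V_{t+1}$ is nonnegative and $2\hat L$-Lipschitz. At each grid point these differences sum to at most $H$. Thus
$$\sum_t(V_t-V_{t+1})(s_{t+1})\le(2H)^dH+2\hat Ln/H\le C\hat Ln/H,$$
where we used $d+1\le D-1$. The boundary terms at $t=1$ and $t=n+1$ cost at most $2H\le 2n/H$. Combining these estimates,
$$\sum_t\big[(1-\gamma_0)V_t(s_t)-r_t\big]\le C\hat Ln/H.$$
Lemma 2(c) now yields (2).

Put $\xi=\alpha n^{1/D}$ and choose $T=\lceil\frac12\log_\Lambda(1+\xi)\rceil$. Then $\hat L\le CL_\alpha\sqrt{1+\xi}$. Since $\sqrt{1+\xi}\le\xi/\ln(1+\xi)$, both terms of (2) are at most $C\alpha L_\alpha/\ln(1+\xi)$. Taking the infimum over $\alpha$ completes the proof. ∎

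## E Proof of Theorem 2: Lower Bound

**The instances.** Let $p\in[-1,1]$ be the first state coordinate and $u$ the first action coordinate. For $2\le j\le d$, coordinate $j$ of the next state equals coordinate $j$ of the action. Split a cube of side $1/3$ inside $\{p\le0,\ u\ge2/3\}$ into $N=\lceil(2n)^{1/D}\rceil^D$ equal cubes, with centers $x^i=(s^i,a^i)$ and half-side $\epsilon$. Define
$$\beta=\frac{\ln(1/\gamma)}{\ln\Lambda},\qquad y_0=\frac\epsilon{\Lambda^2},\qquad\Phi(y)=\frac{\max(y,y_0)^\beta}\beta,\qquad\omega(t)=\ln(1+t/y_0).$$
Since $\Phi'(y)\le1/y$ on $(y_0,1]$, we have $|\Phi(y)-\Phi(y')|\le\omega(|y-y'|)$ on $[-1,1]$. Since $\gamma=\Lambda^{-\beta}$,
$$\max\{\Phi(0),\gamma\Phi(y)\}=\Phi(y/\Lambda),\qquad\gamma\Phi(\epsilon/\Lambda)=\Phi(0).\tag{5}$$

Put $\Delta=\Phi(1)-\Phi(0)\le\omega(1)$ and $\psi(p)=[2\Lambda p-1]_0^1\,(\Phi(p)-\Phi(0))$. With $F$ as in Appendix C, define $f_0$ and $R$ by linear interpolation:

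| $u$ | $-1$ | $-2/3$ | $-1/3$ | $0$ | $1/3$ | $2/3$ | $1$ |
|---|---|---|---|---|---|---|---|
| $p'$ | $-1$ | $0$ | $0$ | $1$ | $F(p)$ | $F(p)$ | $F(p)$ |
| $R$ | $\psi(p)$ | $\psi(p)$ | $-\Delta$ | $-\Delta$ | $-\Delta$ | $0$ | $0$ |

Obtain $f_i$ by adding $(\epsilon-\|x-x^i\|)_+$ to $p'$. As before, $f_i$ is $\Lambda$-Lipschitz in the state, and it is $3$-Lipschitz in the action. Actions with $u\le0$ reach every state in one step. The initial state has $p=0$. The reward is $r=\frac12+\kappa g_nR$, for a small constant $\kappa$ chosen below.

**The base system allows no profit.** Let $h(s)=\Delta\mathbf 1\{p>0\}$. Under $f_0$ we have $R+h(s')\le h(s)$ in each of three cases:

- If $u\ge1/3$, then $R\le0$, and $p'>0$ only when $p>0$.
- If $|u|\le1/3$, then $R=-\Delta$.
- If $u\le-1/3$, then $p'\le0$ and $R\le\psi(p)\le h(s)$.

**The optimal value.** Let $e(s)=(\epsilon-\|s-s^i\|)_+$. We claim that the optimal value for the dynamics $f_i$ and payoff $R$ is
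$$Y(s)=\Phi\big(\max\{p,e(s)/\Lambda\}\big).$$
On $\{p\ge0\}$ we have $Y=\Phi(p)$. On $\{p\le0\}$ the maximum of $Y$ is $\Phi(\epsilon/\Lambda)$, attained at $s^i$. Hence the maximum of $R+\gamma Y\circ f_i$ over actions is:

- $\gamma\Phi(\max\{F(p),e(s)\})$ on $u\ge1/3$;
- at most $-\Delta+\Phi(1)=\Phi(0)$ on $|u|\le1/3$;
- $\psi(p)+\Phi(0)$ on $u\le-1/3$, by (5), attained by moving to $s^i$.

Since $\psi\ge0$, (5) shows that the overall maximum is
$$\max\big\{\Phi(\max\{F(p),e(s)\}/\Lambda),\ \psi(p)+\Phi(0)\big\}.$$
Both entries are at most $Y(s)$. The first equals $Y(s)$ when $p\le1/\Lambda$, and the second does when $p\ge1/\Lambda$. So $Y$ solves the Bellman equation, which proves the claim.

**Membership in the class.** The payoff satisfies $|R|\le\omega(1)$. It is $C\omega(1)$-Lipschitz, because $\Phi'\le2\Lambda$ on the support of $\psi$ and $\omega(1)\ge1$. Concavity gives $t\,\omega(1)\le2\omega(t)$ for $t\le2$, and $\omega(\sigma t)\le\sigma\omega(t)$ for $\sigma\ge1$. Also $|Y(s)-Y(s')|\le\omega(\|s-s'\|)$.

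It follows that over distance $t$, the function $R+\gamma Y\circ f_i$ varies by at most $C\omega(t)\le C'\ln(1+tn^{1/D})$. Up to an additive constant, $Q_i^*$ is $\kappa g_n$ times this function. Choose $\kappa\le1/C'$. Then for every $\alpha$ and every pair with $t=\|x-x'\|\ge\alpha$,
$$|Q_i^*(x)-Q_i^*(x')|\le g_n\ln(1+tn^{1/D})\le t\,\frac{g_n\ln(1+\alpha n^{1/D})}\alpha\le L_\alpha t.$$
Thus B holds at every scale. Moreover $g_n\ln(1+n^{1/D})\le L_1\le K$, so $g_n\omega(1)\le C$. After decreasing $\kappa$ by a constant factor, $r$ takes values in $[0,1]$ and is $K$-Lipschitz. Thus A holds.

**Regret.** For $n\ge8$, the condition $(1-\gamma)\ln n\le1$ gives $\ln(1/\gamma)\le2(1-\gamma)$ and $\beta\ln(1/y_0)\le C$. Therefore
$$(1-\gamma)Y\ge\frac{1-\gamma}\beta\,y_0^\beta\ge c,\qquad\mathrm{sp}(Y)\le\Delta\le C\ln n.$$
Apply Lemma 3 with $\rho=\frac12$, potential $\kappa g_nh$ and $N\ge2n$. It gives
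$$\mathfrak R_{n,\gamma}\ge\kappa g_n\,(cn/2-C\ln n),$$
which is at least a constant multiple of $ng_n$ for $n\ge n_0$. ∎
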